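# Minimax and Variational Inequalities without Compactness: Sharp Levels and Instability of the Stampacchia Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax and variational inequalities of KKM theory on bounded closed convex subsets of real Banach spaces, with no compactness assumption. Let $h(X)$ be the Hausdorff distance between such a set $X$ and its weak\* closure in the bidual. For separable $X$ and $Y$, the supremum of the duality gaps of quasiconvex–quasiconcave functions that are 1-Lipschitz in each variable is exactly $\min\{h(X),h(Y)\}$. For a monotone operator bounded by 1, the Minty inequality is solvable at every level above $h(X)/2$, and this is optimal on the unit ball of every nonreflexive space. The Stampacchia inequality obeys no such estimate. For every $\varepsilon>0$, we construct in $\ell^2\oplus\ell^1$ a closed convex subset of the $\varepsilon$-neighborhood of the unit ball of $\ell^2$, and on it a locally Lipschitz monotone operator bounded by 1, whose Stampacchia inequality has no solution at any level below $1-\varepsilon$.

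**Key Words.** Generalized KKM mappings, measures of weak noncompactness, duality gaps, monotone operators, Minty variational inequalities, Stampacchia variational inequalities.

## 1. Introduction

Let $X$ be a nonempty bounded closed convex subset of a real Banach space $E$, and let $T:X\to E^*$. A point $\bar x\in X$ solves the *Minty inequality at level* $\gamma$ if $\langle T(y),\bar x-y\rangle\le\gamma$ for all $y\in X$. It solves the *Stampacchia inequality at level* $\gamma$ if $\langle T(\bar x),\bar x-y\rangle\le\gamma$ for all $y\in X$. When $T$ is monotone and continuous, the two problems coincide at level 0, and they are solvable if $X$ is weakly compact (Refs. 1–3). Ansari, Lin, and Yao (Ref. 4) deduced results of this kind, a minimax inequality, and a saddle-point theorem from a general form of the lemma of Fan (Ref. 5). Their convexity hypothesis, the generalized KKM property of Chang and Zhang (Ref. 6), is necessary, but all their theorems keep a compactness hypothesis. Moreover, their Minty inequality is stated at an arbitrary level $\gamma$, while their Stampacchia inequality is stated only at level 0.

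We ask which levels can be reached when compactness is removed. Let $h(X)$ be the Hausdorff distance between $X$ and its weak\* closure in $E^{**}$. Our results are the following.

(A) For quasiconvex–quasiconcave functions on $X\times Y$ that are 1-Lipschitz in each variable, the supremum of the duality gaps lies between $\frac12\min\{h(X),h(Y)\}$ and $\min\{h(X),h(Y)\}$. It equals the latter when each set is separable or a unit ball (Theorem 3.3). Thus, for Lipschitz functions on bounded closed convex sets, weak compactness of one set is necessary as well as sufficient in the theorem of Sion (Ref. 7).

(B) For operators bounded by 1, the Minty inequality is solvable at every level above $h(X)$ under the pseudomonotonicity condition of Ref. 4, and at every level above $h(X)/2$ under monotonicity. Both thresholds are exact on the unit ball of every nonreflexive space (Theorems 4.1–4.3).

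(C) The Browder–Hartman–Stampacchia theorem is unstable. On suitable sets lying arbitrarily close to the Hilbert ball, a continuous monotone operator can have a Stampacchia level that is essentially the worst possible for any operator with the same bound (Theorem 5.2). For $\varepsilon$-neighborhoods in $Z\oplus\ell^1$ of a weakly compact convex set $W\subset Z$, a bound of order $\varepsilon$ holds if and only if $W$ is norm compact (Theorem 5.3).

The quantity $h(X)$ comes from the quantitative theory of weak compactness; see Cascales, Kalenda, and Spurný (Ref. 8). The closest predecessor of (A) known to us is due to Simons (Ref. 9), who characterized weak compactness by minimax equalities for the duality pairing, with the second set varying in $E^*$. Monotone operators with pathological ranges go back to the skew operator of Gossez on $\ell^1$ (Ref. 10); for other nonreflexive spaces and further pathologies, see Refs. 11–12. Our lower bounds use the triangular pattern of that operator, together with the sequences of James (Ref. 13) and an argument of Pryce (Ref. 14). The new device in (C) is a tree of $N$ levels of such operators, whose Stampacchia errors add up while their departures from weak compactness do not.

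## 2. General KKM Theorem without Compactness

Throughout, $X$ is a nonempty bounded closed convex subset of a real Banach space $E$. We write $B_E$ for the closed unit ball, $\widetilde C$ for the weak\* closure in $E^{**}$ of a set $C\subset E$, and $t_+=\max\{t,0\}$. Cluster points in dual spaces are weak\* cluster points.

**Definition 2.1.** See Ref. 6. We call $F:X\to2^X$ a generalized KKM mapping if, to any $y_1,\dots,y_n\in X$, one can assign $x_1,\dots,x_n$ so that $\operatorname{co}\{x_i:i\in I\}\subset\bigcup_{i\in I}F(y_i)$ for every nonempty $I\subset\{1,\dots,n\}$.

For closed values, this is equivalent to the finite intersection property (Ref. 6, Theorem 3.1).

**Definition 2.2.** See Ref. 8. We put $h(X)=\sup_{\xi\in\widetilde X}\operatorname{dist}(\xi,X)$.

Thus, $h(X)=0$ if and only if $X$ is weakly compact. By the theorem of Goldstine and the lemma of Riesz, $h(B_E)=1$ when $E$ is not reflexive. For a nonempty convex set $C\subset E$, we have

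$$\operatorname{dist}(x,C)\le\|x-\xi\|,\qquad x\in E,\ \xi\in\widetilde C.\tag{1}$$

Indeed, some $w\in B_{E^*}$ satisfies $\langle w,x-z\rangle\ge\operatorname{dist}(x,C)$ for all $z\in C$, and this passes to $\xi$. Suppose that $X\subset W+\varepsilon B_E$, with $W$ weakly compact. Then each $\xi\in\widetilde X$ is within $\varepsilon$ of a point of $W$, and by (1) that point is within $\varepsilon$ of $X$. Hence,

$$h(X)\le2\varepsilon.\tag{2}$$

The following elementary statement is a quantitative form of the classical intersection criterion for weak compactness.

**Theorem 2.1.** Let $\{F(i):i\in I\}$ be convex subsets of $X$ with the finite intersection property, for example the values of a generalized KKM mapping with closed convex values. Then,

$$\inf_{x\in X}\sup_{i\in I}\operatorname{dist}(x,F(i))\le h(X).$$

For every $X$, the bound is best possible for such mappings.

**Proof.** The weak\* compact sets $\widetilde{F(i)}$ have a common point $\xi\in\widetilde X$. By (1), $\operatorname{dist}(x,F(i))\le\|x-\xi\|$ for all $i$, which gives the bound.

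Conversely, let $0<r<\operatorname{dist}(\xi,X)$, with $\xi\in\widetilde X$. For $y\in X$, choose $w_y\in B_{E^*}$ with $\langle w_y,y-\xi\rangle>r$, and put

$$F(y)=\{x\in X:\langle w_y,y-x\rangle\ge r\}.$$

These sets are closed and convex, and they have the finite intersection property because $\xi\in\widetilde X$. Also, $\operatorname{dist}(y,F(y))\ge r$ for all $y$. □

Two lemmas are needed for the lower bounds.

**Lemma 2.1.** Let $\delta>0$. Suppose that $0<r<h(X)/2$, or that $X=B_E$ and $0<r<h(X)$. Then, there exist $\theta\ge r$, $z_n\in X$, and $w_n\in B_{E^*}$ such that:

(i) $|\langle w_n,z_m\rangle|\le\delta/n$ for $m\le n$, and $|\langle w_n,z_m\rangle+\theta|\le\delta$ for $m>n$;

(ii) $0$ is a cluster point of $(w_{2n})$.

**Proof.** *Step 1.* It suffices to find $\xi\in\widetilde X$ and a bounded sequence $(u_n)$ in $E^*$, with a cluster point $\bar u$, such that

$$\langle u_n-\bar u,\xi\rangle\le-r,\qquad\|u_n-u\|\le1,\tag{3}$$

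for all $n$ and all cluster points $u$ of $(u_n)$.

Indeed, $(\bar u,-\theta)$ is then a cluster point of $(u_n,\langle u_n-\bar u,\xi\rangle)$ for some $\theta\ge r$. We choose $z_k\in X$ and $n_k>n_{k-1}$ alternately. First, take $z_k$ with $|\langle u_{n_i}-\bar u,z_k\rangle+\theta|<\delta$ for $i<k$. Then, take $n_k$ with

$$|\langle u_{n_k}-\bar u,z_i\rangle|\le\delta/k\quad(i\le k),\qquad|\langle u_{n_k}-\bar u,\xi\rangle+\theta|<\delta.$$

The last condition makes the next choice of $z$ possible. Let $u$ be a cluster point of $(u_{n_{2k}})$. It agrees with $\bar u$ at every $z_i$, so $w_k=u_{n_k}-u$ satisfies (i) and (ii).

*Step 2.* Let $r<h(X)/2$. By Ref. 8, Proposition 2.2, $h(X)$ is at most the supremum of the differences between the two iterated limits of $\langle g_n,x_m\rangle$, over sequences in $B_{E^*}$ and $X$ for which these limits exist. So, there are such sequences with

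$$\lim_m\lim_n\langle g_n,x_m\rangle-\lim_n\lim_m\langle g_n,x_m\rangle>2r.$$

If $\xi$ and $\bar g$ are cluster points of $(x_m)$ and $(g_n)$, then $\langle g_n-\bar g,\xi\rangle\le-2r$ for large $n$. A tail of $u_n=g_n/2$ satisfies (3).

*Step 3.* Let $X=B_E$, with $E$ nonreflexive, and let $r<1$. We adapt the argument of Ref. 14. Apply the case already proved, with $1/4$ and $1/8$ in place of $r$ and $\delta$, and call the resulting sequences $(z_m)$ and $(v_n)$. Let $K$ be the intersection of the weak\* closed convex hulls of the tails of $(v_n)$. Every $u\in K$ vanishes at all $z_m$, while every $g\in\operatorname{co}\{v_n\}$ has $\langle g,z_m\rangle\le-1/8$ for large $m$. Hence, $\|g-u\|\ge1/8$.

Fix such a $g$ and $\eta>0$, and put

$$c=\sup_{z\in B_E}\limsup_n\langle g-v_n,z\rangle.$$

Then, $\|g-u\|\le c$ on $K$. Pass to a subsequence along which $\langle g-v_n,z\rangle>c-\eta$ for one $z\in B_E$. On the new, smaller set $K$, we have $c-\eta\le\|g-u\|\le c$. Diagonalize over a countable norm-dense set of $g$ and over $\eta=1/k$. We obtain a subsequence, still written $(v_n)$, for which $\nu(g)=\|g-u\|$ is independent of $u\in K$ whenever $g\in\operatorname{co}\{v_n\}$.

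The numbers $d_k=\inf\{\nu(g):g\in\operatorname{co}\{v_n:n\ge k\}\}$ increase to some $d\in[1/8,2]$. Choose $d'>d$ and $k$ with $d_k>rd'$. Choose $g_n\in\operatorname{co}\{v_i:i\ge k+n\}$ with $\nu(g_n)<d'$, and put $u_n=g_n/d'$. All cluster points of $(g_n)$ lie in $K$, which gives the second part of (3). For a cluster point $\bar u$ of $(u_n)$, we have $\operatorname{dist}(\bar u,\operatorname{co}\{u_n\})>r$. Separation gives $\xi\in B_{E^{**}}$ satisfying the first part. □

**Lemma 2.2.** Suppose that $0<r<h(X)/2$, or that $0<r<h(X)$ and $X$ is separable or equal to $B_E$. Then, there exist $\xi\in\widetilde X$ and $w_n\in B_{E^*}$ such that

$$\sup_n\langle w_n,x-\xi\rangle>r,\qquad\text{for all }x\in X.$$

**Proof.** If $(x_n)$ is dense in $X$, take $r<r'<\operatorname{dist}(\xi,X)$ and $w_n$ with $\langle w_n,x_n-\xi\rangle>r'$. In the other cases, apply Lemma 2.1 with an admissible $r'>r$ and $\delta<r'-r$, and let $\xi$ be a cluster point of $(z_m)$. Then, $\langle w_n,\xi\rangle\le-r'+\delta$, while $\sup_n\langle w_n,x\rangle\ge0$ by (ii). □

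## 3. Minimax Inequalities

As in Refs. 4 and 6, a function $\psi:X\times X\to\mathbb R$ is $\gamma$-generalized quasiconcave in $y$ when $y\mapsto\{x\in X:\psi(x,y)\le\gamma\}$ is a generalized KKM mapping.

**Theorem 3.1.** Let $L>0$, and let $\phi,\psi:X\times X\to\mathbb R$ satisfy the following conditions:

(i) $\phi$ is quasiconvex and $L$-Lipschitz in $x$;

(ii) $\psi$ is $\gamma$-generalized quasiconcave in $y$, and $\phi\le\psi$.

Then, $\inf_x\sup_y\phi(x,y)\le\gamma+Lh(X)$. For every $X$, this bound is best possible.

**Proof.** The sets $F(y)=\{x:\phi(x,y)\le\gamma\}$ are closed and convex, and $F$ is a generalized KKM mapping. Since $\phi(x,y)\le\gamma+L\operatorname{dist}(x,F(y))$, Theorem 2.1 applies. For sharpness, take $\phi=\psi=\gamma+L\operatorname{dist}(x,F(y))$, with the mapping $F$ constructed in the proof of that theorem. □

We use the theorem of Sion (Ref. 7) in the following form. On a product of two convex subsets of Hausdorff topological vector spaces, one of them compact, $\inf_x\sup_y\phi=\sup_y\inf_x\phi$ if $\phi$ is quasiconvex and lower semicontinuous in $x$, and quasiconcave and upper semicontinuous in $y$.

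**Theorem 3.2.** Let $Y$ be a nonempty convex subset of a Hausdorff topological vector space. Let $\phi:X\times Y\to\mathbb R$ be quasiconvex and $L$-Lipschitz in $x$, and quasiconcave and upper semicontinuous in $y$. Then,

$$\inf_x\sup_y\phi(x,y)\le\sup_y\inf_x\phi(x,y)+Lh(X).$$

**Proof.** Let $\gamma>\sup_y\inf_x\phi$. The theorem of Sion on $X\times\operatorname{co}\{y_1,\dots,y_n\}$ shows that the convex sets $\{x:\phi(x,y)\le\gamma\}$ have the finite intersection property. Apply Theorem 2.1 as above. □

Now, let $Y$ also be a nonempty bounded closed convex subset of a real Banach space. Denote by $G(X,Y)$ the supremum of

$$\inf_x\sup_y\phi(x,y)-\sup_y\inf_x\phi(x,y)$$

over all $\phi$ that are quasiconvex in $x$, quasiconcave in $y$, and 1-Lipschitz in each variable.

**Theorem 3.3.** Put $h=\min\{h(X),h(Y)\}$. Then:

(a) $h/2\le G(X,Y)\le h$, and convex–concave functions suffice for the lower bound;

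(b) $G(X,Y)=h$ if each of $X,Y$ is separable or a unit ball. For two unit balls, convex–concave functions suffice.

**Proof.** The upper bound is Theorem 3.2, applied to $\phi$ and then to $-\phi$ with the variables exchanged. We may assume that $h>0$.

Let $0<r<h/2$, or let $0<r<h$ in the case of two unit balls. Take $z_n,w_n$ for $X$ and $z'_n,w'_n$ for $Y$ from Lemma 2.1. With $\lambda,\mu$ ranging over the finitely supported probability vectors on $\mathbb N$, define

$$\phi(x,y)=\sup_\mu\inf_\lambda\Big[r\sum_{i<j}\lambda_i\mu_j+\Big\|x-\sum_i\lambda_iz_i\Big\|-\Big\|y-\sum_j\mu_jz'_j\Big\|\Big].$$

The bracket is jointly convex in $(x,\lambda)$ and jointly concave in $(y,\mu)$. Hence, $\phi$ is convex in $x$ and concave in $y$. It is 1-Lipschitz in each variable. By Lemma 2.1(i),

$$\Big\|x-\sum_i\lambda_iz_i\Big\|\ge\langle w_n,x\rangle-\delta+r\sum_{i>n}\lambda_i,$$

and likewise for $y$. Take first $\mu$ concentrated at $n+1$, and then $\lambda$ concentrated at $n$. This gives

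$$\phi(x,z'_{n+1})\ge r-\delta+\langle w_n,x\rangle,\qquad\phi(z_n,y)\le\delta-\langle w'_n,y\rangle.$$

By Lemma 2.1(ii), the gap is at least $r-2\delta$. This proves (a) and the last assertion of (b).

For the rest of (b), let $0<r<h$. With $\xi,w_n$ from Lemma 2.2, put

$$\alpha_0=0,\qquad\alpha_n(x)=\max_{k\le n}\langle w_k,x-\xi\rangle_+,$$

and interpolate linearly in the index to define $\alpha_t$ for $t\ge0$. These functions are convex and 1-Lipschitz, and they are continuous and nondecreasing in $t$. We have $\inf_X\alpha_t=0$ for each $t$, and $\alpha_t(x)>r$ for each $x$ and large $t$. Define $\beta_t$ on $Y$ in the same way.

For each $(x,y)$, the nondecreasing function $\alpha_t(x)$ meets the nonincreasing function $r-\beta_t(y)$. Their common value is

$$\phi(x,y)=\sup_t\min\{\alpha_t(x),r-\beta_t(y)\}=\inf_t\max\{\alpha_t(x),r-\beta_t(y)\}.$$

The first formula shows that $\phi$ is quasiconvex in $x$ and that $\sup_y\phi(x,y)\ge r$ for every $x$. The second shows that $\phi$ is quasiconcave in $y$ and that $\inf_x\phi(x,y)\le0$ for every $y$. Either one gives the Lipschitz condition. So, the gap is at least $r$. □

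**Corollary 3.1.** Let $X,Y$ be nonempty bounded closed convex subsets of real Banach spaces. The minimax equality holds for every Lipschitz convex–concave function on $X\times Y$ if and only if $X$ or $Y$ is weakly compact. The same is true for Lipschitz quasiconvex–quasiconcave functions.

## 4. Minty Variational Inequalities

In this section, $T:X\to2^{E^*}$ has nonempty values contained in $B_{E^*}$. Other bounds are covered by scaling. We put

$$M(T)=\inf_{x\in X}\ \sup_{y\in X}\ \sup_{w\in T(y)}\langle w,x-y\rangle.$$

The first result keeps condition (ii) of Theorem 4.1 in Ref. 4.

**Theorem 4.1.** Suppose that the following conditions hold:

(i) $f:X\times X\to\mathbb R$ is convex and $L$-Lipschitz in $x$, concave in $y$, and $f(x,x)\le\gamma$ for all $x$;

(ii) $\inf_{u\in T(x)}\langle u,x-y\rangle+f(x,y)\le\gamma$ implies $\sup_{w\in T(y)}\langle w,x-y\rangle+f(x,y)\le\gamma$.

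Then,

$$\inf_x\sup_y\Big[\sup_{w\in T(y)}\langle w,x-y\rangle+f(x,y)\Big]\le\gamma+(1+L)h(X).$$

**Proof.** Call the two functions in (ii) $\psi$ and $\phi$, in this order. Since $\psi$ is concave in $y$ and $\psi(x,x)\le\gamma$, every $x\in\operatorname{co}\{y_1,\dots,y_n\}$ has $\psi(x,y_i)\le\gamma$ for some $i$. Then, $\phi(x,y_i)\le\gamma$. So, $\phi$ is $\gamma$-generalized quasiconcave in $y$. Apply Theorem 3.1 with $\phi$ in both roles. □

We call $T$ pseudomonotone if (ii) holds with $f=0$ and $\gamma=0$. In this case, $M(T)\le h(X)$. We call $T$ monotone if $\langle u-w,x-y\rangle\ge0$ whenever $u\in T(x)$ and $w\in T(y)$. Monotonicity halves the bound.

**Theorem 4.2.** If $T$ is monotone, then $M(T)\le h(X)/2$.

**Proof.** Let $H$ be the convex hull of the triples $(y,w,\langle w,y\rangle)$ with $w\in T(y)$. By monotonicity,

$$\langle w',y\rangle+\langle w,y'\rangle\le c+c',\qquad(y,w,c),(y',w',c')\in H,\tag{4}$$

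because both sides are affine in each triple. Put $q(w)=\inf_{x\in X}\langle w,x\rangle$ and $b=\sup_{x\in X}\|x\|$. Since $q$ is concave, the set

$$K_0=\{(w,c,t):(y,w,c)\in H\text{ for some }y,\ -b\le t\le q(w)\}$$

is convex. It is bounded, so its closure $K$ in $(E^*,\text{weak}^*)\times\mathbb R^2$ is compact and convex.

Fix $(w,c,t)\in K_0$ and a corresponding $y$. By (4), $\langle w',y\rangle+t\le c+c'$ for all $(w',c',t')\in K_0$, and hence for all $(w',c',t')\in K$. Therefore,

$$q(w')+t\le c+c'.$$

For fixed $(w',c',t')\in K$, this is a closed condition on $(c,t)$, so it holds for all $(w,c,t)\in K$. Taking the two triples equal, we obtain

$$\inf_{z\in X}[\langle w,z\rangle+t-2c]\le0,\qquad\text{for all }(w,c,t)\in K.$$

Let $\varepsilon>0$. By the theorem of Sion, there is one $z\in X$ with $\langle w,z\rangle+t-2c\le\varepsilon$ on all of $K$. The choice $t=q(w)$ gives

$$\inf_{x\in X}[\langle w,z+x\rangle-2c]\le\varepsilon,\qquad\text{for all }(y,w,c)\in H.$$

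By Theorem 3.2 with $Y=H$, there is $x\in X$ such that $\langle w,z+x\rangle-2c\le h(X)+2\varepsilon$ on $H$. The point $\bar x=(z+x)/2$ then satisfies

$$\langle w,\bar x-y\rangle\le h(X)/2+\varepsilon,\qquad\text{for all }y\in X,\ w\in T(y).\qquad\square$$

**Theorem 4.3.** The following statements hold:

(a) For every $X$, the supremum of $M(T)$ over monotone $T$ is at least $h(X)/4$.

(b) If $X=B_E$ and $E$ is not reflexive, this supremum equals $1/2$, and the supremum over pseudomonotone $T$ equals $1$.

**Proof.** Take $r,\theta,z_n,w_n$ as in Lemma 2.1, with $\delta<r/4$. For even $n$, put

$$y_n=(1-\lambda)z_n+\lambda z_{n+1},\qquad\lambda=1/2-2\delta/\theta.$$

Then,

$$-\theta/2+\delta\le\langle w_n,y_n\rangle\le-\theta/2+3\delta.$$

For even $n<m$, we have $\langle w_n,y_m\rangle+\langle w_m,y_n\rangle\le-\theta+2\delta$. So, the pairs $(y_n,w_n)$ form a monotone set.

Extend it to a set that is maximal among the monotone subsets of $X\times B_{E^*}$. By the Debrunner–Flor lemma (Ref. 15), for any monotone subset of $E\times B_{E^*}$ and any $x\in E$, some pair $(x,u)$ with $u\in B_{E^*}$ can be added without losing monotonicity. Hence, the extension is the graph of a mapping $T$ with nonempty values on $X$. By Lemma 2.1(ii), $M(T)\ge\theta/2-3\delta$. Together with Theorem 4.2, this proves the assertions on monotone mappings.

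Next, let $n(x)$ be the least even $n$ with $\langle w_n,x\rangle>-\theta+\delta$. It exists by Lemma 2.1(ii). Put $T(x)=w_{n(x)}$. If $n(x)<n(y)$, then $\langle T(x),x-y\rangle>0$. If $n(y)<n(x)$, then $\langle T(y),x-y\rangle<0$. Otherwise, $T(x)=T(y)$. So, $T$ is pseudomonotone.

For even $n$, choose $y\in[z_n,z_{n+1}]$ with $\langle w_n,y\rangle=-\theta+2\delta$. Then, $n(y)=n$ and

$$\langle T(y),x-y\rangle=\langle w_n,x\rangle+\theta-2\delta.$$

Hence, $M(T)\ge\theta-2\delta$, and Theorem 4.1 completes the proof. □

For the relation between convex KKM mappings and the Minty inequality on compact sets, see Ref. 16.

## 5. Stampacchia Variational Inequalities

For a single-valued mapping $T:X\to B_{E^*}$, put

$$S(T)=\inf_{x\in X}\sup_{y\in X}\langle T(x),x-y\rangle.$$

Let $s(X)$ be the supremum of $S(T)$ over all norm-continuous monotone $T:X\to B_{E^*}$. Our constructions rest on the following inequality. It describes a truncated form of the Gossez operator, whose strength $a$ can be varied at a cost proportional to its scale $\rho$.

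**Lemma 5.1.** Let $\rho>0$ and $a\ge0$, and let $(R_n)_{n\ge1}$ be a nonincreasing sequence with limit 0. Put

$$d_n=R_n-R_{n+1},\qquad m_n=\Big(a-\frac{R_n+R_{n+1}}{2\rho}\Big)_+.$$

Define $d'_n,m'_n$ in the same way from $a'\ge0$ and $(R'_n)$, with the same $\rho$. Then,

$$\sum_n(m_n-m'_n)(d_n-d'_n)\le\frac\rho2(a-a')^2.$$

In particular, $\sum_nm_nd_n\le\rho a^2/2$.

**Proof.** Let $f(s)=(-s)_+$, and let $f'$ be its right derivative, which is nondecreasing. Put

$$s_n=R_n/\rho-a,\quad s'_n=R'_n/\rho-a',\quad b_n=s_n-s'_n,\quad s_n(t)=s'_n+tb_n.$$

For $t\in[0,1]$, we have $s_{n+1}(t)\le s_n(t)$. Hence,

$$\begin{aligned}\frac2\rho(m_n-m'_n)(d_n-d'_n)&=(b_n^2-b_{n+1}^2)\int_0^1f'\Big(\frac{s_n(t)+s_{n+1}(t)}2\Big)dt\\&\le b_n^2\int_0^1f'(s_n(t))\,dt-b_{n+1}^2\int_0^1f'(s_{n+1}(t))\,dt\\&=c_n-c_{n+1},\end{aligned}$$

where $c_n=b_n[f(s_n)-f(s'_n)]$. Now, $c_1\le0$ and $c_n\to-(a-a')^2$. Summation gives the inequality. For the last assertion, take $a'=0$ and $R'_n=0$. □

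A first consequence is that the factor $1/2$ of Theorem 4.2 is lost.

**Theorem 5.1.** We always have $s(X)\ge h(X)/2$. If $X$ is separable or a unit ball, then $s(X)\ge h(X)$. In particular, $s(B_E)=1$ for every nonreflexive $E$.

**Proof.** Take $r,\xi,w_n$ as in Lemma 2.2, and let $\rho>0$. On $E^{**}$, put $l_n(x)=\langle w_n,x-\xi\rangle$, $g_1=l_1$, and

$$g_{n+1}=\tfrac12\Big[g_n+l_{n+1}+\sqrt{(g_n-l_{n+1})^2+4^{-n}\rho^2}\Big].$$

Each $g_n$ is convex and has a norm-continuous gradient with values in $\operatorname{co}\{w_1,\dots,w_n\}$. Also,

$$0\le g_{n+1}-\max\{g_n,l_{n+1}\}\le2^{-n-1}\rho.$$

So, $g_n(\xi)\le\rho$, and $g_n$ increases to a 1-Lipschitz function $g$ with $g>r$ on $X$.

For $x\in X$, define $m_n(x)$ as in Lemma 5.1, with $a=1$ and $R_n=g(x)-g_n(x)$. Put $m_0=0$ and $\lambda_n=m_n-m_{n-1}$. The $\lambda_n$ are continuous and nonnegative, with sum 1. Hence, $x\mapsto(\lambda_n(x))$ is continuous into $\ell^1$, and

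$$T(x)=\sum_n\lambda_n(x)\nabla g_n(x)$$

is a norm-continuous mapping into $B_{E^*}$. Let primes denote values at $x'$. By convexity and summation by parts,

$$\begin{aligned}\langle T(x)-T(x'),x-x'\rangle&\ge\sum_n(\lambda_n-\lambda'_n)(g_n(x)-g_n(x'))\\&=-\sum_n(\lambda_n-\lambda'_n)(R_n-R'_n)\\&=-\sum_n(m_n-m'_n)(d_n-d'_n)\ge0.\end{aligned}$$

If $\lambda_n(x)>0$, then $R_n<2\rho$, and so

$$\langle\nabla g_n(x),x-\xi\rangle\ge g_n(x)-g_n(\xi)\ge r-3\rho.$$

Since $\xi\in\widetilde X$, it follows that $S(T)\ge r-3\rho$. Finally, the choice $x=0$ shows that $s(B_E)\le1$. □

We now arrange such operators on a tree.

**Lemma 5.2.** Let $N\ge1$ and $P=\sum_{l=1}^N2^{l/2}$. There is a countably infinite set $\Lambda$ with the following property. Put

$$C=\{v\in\ell^1(\Lambda):v\ge0,\ \|v\|_1=P\}.$$

Then, there exist a set $V\subset C$, on which $\|u\|_2^2=N$, and mappings $a:C\to V$ and $A:C\to\ell^\infty(\Lambda)$, locally Lipschitz when $C$ and $V$ carry the $\ell^1$ norm, such that:

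(i) $A$ is monotone;

(ii) $|\langle A(v)+a(v),u\rangle|\le2$, for all $v\in C$ and $u\in V$;

(iii) $\langle A(v),v-a(v)\rangle\ge N-3$, for all $v\in C$;

(iv) $\langle A(v),u-v\rangle\le2$, for all $u,v\in C$.

**Proof.** A *node* is a sequence $\sigma$ of positive integers of length $|\sigma|\le N$. Its children, when $|\sigma|<N$, are the nodes $\sigma n$, $n\ge1$. Let $\Lambda$ be the set of nonempty nodes.

*Step 1: The set $V$.* Let $(e_n)$ be the unit vectors of $\ell^2$. For an integer $k\ge0$ and $s\in[0,1]$, put

$$p(k+s)=\frac{(1-s)^2e_{k+3}+e_{k+4}+s^2e_{k+5}}{\sqrt2\,(1-s+s^2)}.$$

This defines a Lipschitz curve $p(t)=(p_n(t))_n$, $t\ge0$, with nonnegative coordinates. Since $(1-s)^4+1+s^4=2(1-s+s^2)^2$, we have

$$\sum_np_n(t)=\sqrt2,\qquad\sum_np_n(t)^2=1.\tag{5}$$

From the supports, $p_n(t)=p_n(\min\{t,n\})$, and

$$\langle p(t),p(t')\rangle>0\ \text{ and }\ p_n(t')>0\quad\Longrightarrow\quad n>t.\tag{6}$$

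A family of numbers $t_\sigma\ge0$, $|\sigma|<N$, determines a finitely supported vector $u$ by

$$u_\emptyset=1,\qquad u_{\sigma n}=u_\sigma\,p_n(t_\sigma).\tag{7}$$

Let $V$ consist of the restrictions of these vectors to $\Lambda$. By (5), $\sum_{|\sigma|=l}u_\sigma=2^{l/2}$ and $\sum_{|\sigma|=l}u_\sigma^2=1$. So, $V\subset C$ and $\|u\|_2^2=N$ on $V$.

*Step 2: The mapping $a$.* Put $\delta=1/P$. Choose numbers $\kappa_\sigma>0$, one for each node, with sum at most $P^{-2}$. On $\ell^1(\Lambda)$, define

$$R_{\sigma n}(v)=\sum_{k\ge n}v_{\sigma k},\qquad Q(v,u)=\sum_{\tau\in\Lambda}\kappa_\tau R_\tau(v)R_\tau(u).$$

The bilinear form $Q$ is bounded and positive semidefinite, and $0\le Q\le1$ on $C\times C$. Let $\chi_n$ be the continuous function that equals 0 up to $1-2^{-n}$, equals 1 from $1-2^{-n-1}$ on, and is affine in between.

By induction on $|\sigma|$, we define functions $a_\sigma:C\to[0,1]$, each a Lipschitz function of finitely many $R_\tau$. Put $a_\emptyset=1$. Suppose that $a_\sigma$ is defined and $|\sigma|<N$. There is a constant $L_\sigma\ge0$ with

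$$(a_\sigma(v)-a_\sigma(v'))^2\le L_\sigma\,Q(v-v',v-v').\tag{8}$$

Choose $\rho_\sigma>0$ with $\rho_\sigma(1+L_\sigma)\le\kappa_\sigma$, and put

$$t_\sigma(v)=\sum_{n\ge1}\chi_n\Big(\frac{R_{\sigma n}(v)}{\delta\rho_\sigma}\Big),\qquad a_{\sigma n}(v)=a_\sigma(v)\,p_n(t_\sigma(v)).$$

The sequence $(R_{\sigma n}(v))_n$ is nonincreasing and tends to 0. Hence, the sum is finite, and if one of its terms is positive, then all earlier terms equal 1. It follows that $\min\{t_\sigma,n\}$ is the sum of the first $n$ terms. So, $a_{\sigma n}$ is again a Lipschitz function of finitely many $R_\tau$. It also follows that

$$n>t_\sigma(v)\quad\Longrightarrow\quad R_{\sigma n}(v)<\delta\rho_\sigma.\tag{9}$$

By (7), $a(v)=(a_\tau(v))_{\tau\in\Lambda}$ belongs to $V$.

Each $t_\sigma$ is locally bounded. Indeed, at a given $v$, the inequality $R_{\sigma n}<\delta\rho_\sigma/2$ holds for some $n$; it persists nearby and forces $t_\sigma<n$. By induction on the length, every $v\in C$ has a neighborhood on which all but finitely many $a_\sigma$ vanish. Hence, $a$ is locally Lipschitz.

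*Step 3: The mapping $A$.* Put

$$m_{\sigma n}(v)=\Big(a_\sigma(v)-\frac{R_{\sigma n}(v)+R_{\sigma(n+1)}(v)}{2\rho_\sigma}\Big)_+,$$

$$\langle A(v),u\rangle=Q(v,u)-2^{-1/2}\langle m(v),u\rangle.$$

For fixed $\sigma$, the functions $m_{\sigma n}$ have a common Lipschitz constant and satisfy $0\le m_{\sigma n}\le a_\sigma$. By the local finiteness in Step 2, $A$ is locally Lipschitz.

Apply Lemma 5.1 at each node $\sigma$ with $|\sigma|<N$, where $d_n=v_{\sigma n}$. By (8),

$$\langle m(v)-m(v'),v-v'\rangle\le\sum_\sigma\frac{\rho_\sigma}2(a_\sigma(v)-a_\sigma(v'))^2\le\frac12Q(v-v',v-v').$$

This proves (i). The same lemma gives $\langle m(v),v\rangle\le\sum_\sigma\rho_\sigma/2\le1$, and so

$$\langle A(v),v\rangle\ge-1.\tag{10}$$

Since $\langle A(v),u\rangle\le Q(v,u)\le1$ for $u\in C$, we obtain (iv).

*Step 4: Comparison of $A$ with $-a$.* Fix $v\in C$, and let $u\in V$ be determined by a family $(t'_\sigma)$. For $|\sigma|<N$, put

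$$I_\sigma=2^{-1/2}\sum_nm_{\sigma n}(v)u_{\sigma n},\qquad O_\sigma=\sum_na_{\sigma n}(v)u_{\sigma n}.$$

Then, $O_\sigma=a_\sigma u_\sigma\omega_\sigma$, where $\omega_\sigma=\langle p(t_\sigma(v)),p(t'_\sigma)\rangle\in[0,1]$. By (5), $0\le I_\sigma\le a_\sigma u_\sigma$.

If $\omega_\sigma>0$, then (6) and (9) give $m_{\sigma n}\ge a_\sigma-\delta$ wherever $u_{\sigma n}>0$. In this case, $I_\sigma\ge(a_\sigma-\delta)u_\sigma$. If $\omega_\sigma=0$, then $O_\sigma=0\le I_\sigma$. In both cases,

$$-\delta u_\sigma\le I_\sigma-O_\sigma\le a_\sigma u_\sigma-\sum_na_{\sigma n}u_{\sigma n}.$$

Sum over all $\sigma$ with $|\sigma|<N$. The left sides add up to $-\delta P/\sqrt2\ge-1$. The right sides telescope to $1-\sum_{|\sigma|=N}a_\sigma u_\sigma\le1$. Therefore,

$$\big|2^{-1/2}\langle m(v),u\rangle-\langle a(v),u\rangle\big|\le1,$$

which proves (ii). With $u=a(v)$, (ii) gives $\langle A(v),a(v)\rangle\le2-N$. Together with (10), this proves (iii). □

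We come to the main result of this section. Direct sums carry the norm $\|(z,x)\|=\|z\|+\|x\|_1$, so that their duals carry the maximum norm. The first summand is regarded as a subspace of the sum.

**Theorem 5.2.** Let $E=\ell^2\oplus\ell^1$ and $\varepsilon>0$. There exist a nonempty closed convex set $X\subset B_{\ell^2}+\varepsilon B_E$ and a locally Lipschitz monotone mapping $T:X\to B_{E^*}$ such that, for every $x\in X$,

$$\sup_{y\in X}\langle T(y),x-y\rangle\le\varepsilon,\qquad\sup_{y\in X}\langle T(x),x-y\rangle\ge1-\varepsilon.$$

In particular, $h(X)\le2\varepsilon$ and $s(X)\ge1-\varepsilon$.

**Proof.** Apply Lemma 5.2 with $N\ge3/\varepsilon$. Let $(u^j)$ be a sequence in $V$ that is dense for the $\ell^1$ norm. Put

$$\Delta=\{x\in\ell^1:x\ge0,\ \|x\|_1=1\},\qquad Jx=\sum_jx_ju^j.$$

For $x\in\Delta$, we have $Jx\in C$ and $\|Jx\|_2\le\sqrt N$. Define $D:\Delta\to\ell^\infty$ by

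$$D(x)_j=\langle A(Jx)+a(Jx),u^j\rangle.$$

This mapping is locally Lipschitz, and $\|D(x)\|_\infty\le2$ by Lemma 5.2(ii). For $x\in\Delta$ and $y\in\ell^1$,

$$\langle A(Jx),Jy\rangle=-\langle a(Jx),Jy\rangle+\langle D(x),y\rangle.\tag{11}$$

By Lemma 5.2(iii) and density,

$$\sup_{y\in\Delta}\langle A(Jx),Jx-Jy\rangle\ge N-3,\qquad\text{for all }x\in\Delta.\tag{12}$$

Identify $\ell^2(\Lambda)$ with $\ell^2$, and put

$$Ux=\Big(\frac{Jx}{\sqrt N},\frac{2x}N\Big),\qquad X=U(\Delta),\qquad T(Ux)=\Big(-\frac{a(Jx)}{\sqrt N},\frac{D(x)}2\Big).$$

The operator $U:\ell^1\to E$ is an isomorphic embedding. So, $X$ is closed and convex, and $T$ is well defined and locally Lipschitz. We have $X\subset B_{\ell^2}+(2/N)B_E$, and both components of $T$ have norm at most 1. By (11),

$$\langle T(Ux),Uy\rangle=N^{-1}\langle A(Jx),Jy\rangle.$$

Hence, $T$ is monotone. The two inequalities follow from Lemma 5.2(iv) and (12), and the bound on $h(X)$ is (2). □

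The same construction identifies the sets near which a linear error bound holds.

**Theorem 5.3.** Let $W$ be a nonempty weakly compact convex subset of a real Banach space $Z$, and let $E=Z\oplus\ell^1$. Let $s_W(\varepsilon)$ be the supremum of $s(X)$ over all nonempty closed convex sets $X\subset W+\varepsilon B_E$. Then:

(a) if $W$ is norm compact, $s_W(\varepsilon)\le2\varepsilon$ for all $\varepsilon>0$;

(b) otherwise, there is $c>0$ such that $s_W(\varepsilon)\ge c\,\varepsilon\log(1/\varepsilon)$ for all small $\varepsilon>0$.

**Proof.** (a) Let $\eta>0$. The set $X$ has a finite $(2\varepsilon+\eta)$-net $F\subset X$. A continuous operator on a finite-dimensional compact convex set has a solution of the Stampacchia inequality (Ref. 3). So, for continuous $T:X\to B_{E^*}$, there is $\bar x\in\operatorname{co}F$ with $\langle T(\bar x),\bar x-y\rangle\le0$ for all $y\in F$. Hence, $S(T)\le2\varepsilon+\eta$.

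(b) By the Eberlein–Šmulian theorem, after a translation, $W$ contains a weakly null sequence that is bounded away from 0. Such a sequence has a basic subsequence $(z_n)$ (Ref. 17). Its coefficient functionals extend to $z_n^*\in Z^*$, with $\|z_n^*\|\le K$ for some constant $K$.

For small $\varepsilon$, let $N$ be the largest integer with $6K\varepsilon2^N\le1$. Use $J$, $D$, and $\Delta$ as in the preceding proof for this $N$, and reindex $z_n,z_n^*$ by $\Lambda$. Put

$$Ux=\Big(\frac1P\sum_\tau(Jx)_\tau z_\tau,\ \varepsilon x\Big),\qquad T(Ux)=\Big(-\frac{\varepsilon P}2\sum_\tau a_\tau(Jx)z_\tau^*,\ \frac{D(x)}2\Big).$$

For $x\in\Delta$, the first component of $Ux$ is a countable convex combination of points of $W$. So, $X=U(\Delta)$ is a closed convex subset of $W+\varepsilon B_E$. Since $P^2\le12\cdot2^N$, the first component of $T$ has norm at most $\varepsilon KP^2/2\le1$. By (11),

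$$\langle T(Ux),Uy\rangle=(\varepsilon/2)\langle A(Jx),Jy\rangle.$$

Thus, $T:X\to B_{E^*}$ is continuous and monotone, and (12) gives $S(T)\ge\varepsilon(N-3)/2$. As $N=\log_2(1/\varepsilon)+O(1)$, the result follows. □

**Remark 5.1.**

(a) In both cases of Theorem 5.3, every monotone $T:X\to B_{E^*}$ has $M(T)\le\varepsilon$, by (2) and Theorem 4.2. So, the Minty problem has a linear error bound near every weakly compact convex set.

(b) The constant 1 in Theorem 5.2 is optimal. Let $X\subset B_{\ell^2}+\varepsilon B_E$, and let $v_0$ be the element of least norm in the closure of the projection of $X$ on $\ell^2$. Every $v$ in that projection has $\|v-v_0\|\le\|v\|\le1+\varepsilon$. Hence, $S(T)\le1+3\varepsilon$ for every mapping $T:X\to B_{E^*}$, monotone or not.

(c) A global Lipschitz constant restores stability. Let $T:X\to B_{E^*}$ be monotone and $L$-Lipschitz. Testing the Minty inequality at $x+t(y-x)$ and using Theorem 4.2, we obtain

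$$S(T)\le h(X)/(2t)+tL(\operatorname{diam}X)^2,\qquad\text{for all }t\in(0,1].$$

(d) We have not determined $s(X)$ for a general $X$, nor the class of sets $W$ for which $s_W(\varepsilon)\to0$. That class contains the norm compact convex sets and does not contain $B_{\ell^2}$.

## References

1. Minty, G. J., *Monotone (Nonlinear) Operators in Hilbert Space*, Duke Mathematical Journal, Vol. 29, pp. 341–346, 1962.
2. Browder, F. E., *Nonlinear Monotone Operators and Convex Sets in Banach Spaces*, Bulletin of the American Mathematical Society, Vol. 71, pp. 780–785, 1965.
3. Hartman, P., and Stampacchia, G., *On Some Nonlinear Elliptic Differential-Functional Equations*, Acta Mathematica, Vol. 115, pp. 271–310, 1966.
4. Ansari, Q. H., Lin, Y. C., and Yao, J. C., *General KKM Theorem with Applications to Minimax and Variational Inequalities*, Journal of Optimization Theory and Applications, Vol. 104, pp. 41–57, 2000.
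5. Fan, K., *A Generalization of Tychonoff's Fixed-Point Theorem*, Mathematische Annalen, Vol. 142, pp. 305–310, 1961.
6. Chang, S. S., and Zhang, Y., *Generalized KKM Theorem and Variational Inequalities*, Journal of Mathematical Analysis and Applications, Vol. 159, pp. 208–223, 1991.
7. Sion, M., *On General Minimax Theorems*, Pacific Journal of Mathematics, Vol. 8, pp. 171–176, 1958.
8. Cascales, B., Kalenda, O. F. K., and Spurný, J., *A Quantitative Version of James' Compactness Theorem*, Proceedings of the Edinburgh Mathematical Society, Vol. 55, pp. 369–386, 2012; arXiv:1005.5693.
9. Simons, S., *Maximinimax, Minimax, and Antiminimax Theorems and a Result of R. C. James*, Pacific Journal of Mathematics, Vol. 40, pp. 709–718, 1972.
10. Gossez, J. P., *On the Range of a Coercive Maximal Monotone Operator in a Nonreflexive Banach Space*, Proceedings of the American Mathematical Society, Vol. 35, pp. 88–92, 1972.
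11. Bauschke, H. H., Borwein, J. M., Wang, X., and Yao, L., *Construction of Pathological Maximally Monotone Operators on Nonreflexive Banach Spaces*, Set-Valued and Variational Analysis, Vol. 20, pp. 387–415, 2012.
12. Yang, W., *Nonmaximal Sums of Maximally Monotone Operators under Rockafellar's Constraint Qualification*, arXiv:2609.10487, 2026.
13. James, R. C., *Weak Compactness and Reflexivity*, Israel Journal of Mathematics, Vol. 2, pp. 101–119, 1964.
14. Pryce, J. D., *Weak Compactness in Locally Convex Spaces*, Proceedings of the American Mathematical Society, Vol. 17, pp. 148–155, 1966.
15. Debrunner, H., and Flor, P., *Ein Erweiterungssatz für monotone Mengen*, Archiv der Mathematik, Vol. 15, pp. 445–447, 1964.
16. Lassonde, M., *Convex KKM Maps, Monotone Operators and Minty Variational Inequalities*, arXiv:1503.06363, 2015.
17. Bessaga, C., and Pełczyński, A., *On Bases and Unconditional Convergence of Series in Banach Spaces*, Studia Mathematica, Vol. 17, pp. 151–164, 1958.
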